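# Termination and Divergence of the Replica Expansion of Unitary Matrix Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalmazi and Verbaarschot found that the saddle-point replica calculation of the microscopic Dirac spectrum is exact at half-integer topological charge, where the large mass expansion terminates. We prove that this is the only terminating case among all Dyson indices $\beta>0$ and all real topological charges $\nu$. Unless $\beta=2$ and $\nu$ is a half-integer, the replica limit of the expansion about the replica symmetric saddle point diverges factorially. We determine the growth of its coefficients up to constant factors. The rate depends on whether $\nu$ and $\beta\nu/2$ are half-integers. For $\nu>-1$ the series is the asymptotic expansion of the exact quenched resolvent, and we obtain a lower bound on the largest error among any three consecutive truncations. For $\beta=1$ and half-integer $\nu$, the expansion terminates for every positive integer number of replicas while its replica limit diverges.

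## 1. Introduction

The replica trick [1] obtains a quenched average from the partition function of $n$ copies of a system by continuation to $n=0$. In a $\sigma$-model the dependence on $n$ is usually known only order by order in a saddle-point expansion, which long seemed to put exact spectral statistics out of reach [2]. Kamenev and Mézard [3] then included saddle points with broken replica symmetry and recovered the exact two-point function of the Gaussian Unitary Ensemble. Zirnbauer [4] traced this success to the Duistermaat–Heckman theorem.

Dalmazi and Verbaarschot [5] applied the method to the finite volume QCD partition function, a $U(n)$ integral depending on a mass $x$ and a topological charge $\nu$. They obtained the exact resolvent for half-integer $\nu$ and an asymptotic series otherwise. Their explanation was that, for half-integer $\nu$, the expansion of the integral stops after finitely many terms. This observation was later used for three-dimensional QCD [6].

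Here we ask how far it extends. The same integral exists for every Dyson index $\beta$, and its expansion stops for every positive integer $n$ whenever $2/\beta$ is an integer and $\nu$ is a half-integer. Nevertheless, we show that in the whole $(\beta,\nu)$ half-plane the replica limit terminates, or even converges, only in the case found in [5]. It suffices to study the replica symmetric saddle point, whose series is part of every such calculation.

Several related results are known.

- For $\beta=2$, Painlevé and Toda equations give the replica limit without a saddle-point expansion [7–9]. The large order behavior of the $U(n)$ integral is analyzed in [10].
- For $\beta=1,4$ and even $\beta$ there are exact formulas for the spectral density [11–13], from which individual cases could be examined.
- For refined topological strings, Alexandrov, Mariño and Pioline [14] found two families of Borel singularities, exchanged by inverting the refinement parameter. The same pattern occurs below.

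Our problem is to prove that the possible singularities do not all cancel. Cancellations do occur. At $\beta=2l/k$, $\nu=k/2$, with $k$ and $l$ positive and odd, the first singularity of each family is absent, and these values of $\beta$ are dense. Nor can a few coefficients decide the question, because the length of a terminating series is unbounded. We know of no earlier result that settles it for general $\beta$.

We show that the Borel transform of the series is the boundary derivative of a solution of a wave equation. If it had no singularities, the equation could be solved starting from the boundary, with bounds that its transport coefficients violate. The use of ever higher poles of transport coefficients as an obstruction comes from the theory of Huygens' principle and the bispectral problem [15, 16].

Section 2 states the results, and section 3 derives the wave equation. Divergence is proved in section 4 and the precise growth in section 5. Section 6 contains concluding remarks. The Appendix identifies the series with the expansion of the exact resolvent.

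## 2. The Replica Symmetric Series

### 2.1 Results

Throughout, $\gamma=2/\beta>0$ and $\nu$ is real. The partition function with $n$ fermionic replicas is

$$
Z_\nu^{(n)}(x)=\int\prod_{k=1}^n d\theta_k\,e^{x\cos\theta_k+i\nu\theta_k}\prod_{k<l}|e^{i\theta_k}-e^{i\theta_l}|^{2\gamma}. \tag{1}
$$

For $\beta=2$ this is the integral of [5]. For $\beta=1,4$ it describes the other two patterns of chiral symmetry breaking [17]; for general $\beta$ see [13]. Only a neighborhood of $\theta=0$ matters here, so the choice of contour for non-integer $\nu$ plays no role. Laplace's method at this point gives

$$
Z_\nu^{(n)}(x)\sim \mathrm{const}\cdot e^{nx}x^{-\sigma}\sum_{j\ge0}f_jx^{-j},\qquad f_0=1,\qquad \sigma=\tfrac n2(1-\gamma+\gamma n). \tag{2}
$$

We will see that each $f_j$ with $j\ge1$ is a polynomial in $n$ that vanishes at $n=0$. The replica limit is therefore defined term by term:

$$
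\Sigma_{\rm RS}(x)=\lim_{n\to0}\frac1n\partial_x\log Z_\nu^{(n)}=\sum_{j\ge0}\frac{c_j}{x^j}
=1+\frac{\gamma-1}{2x}+\frac{4\nu^2-1+\gamma-\gamma^2}{8x^2}+\cdots. \tag{3}
$$

Put

$$
A_+=\begin{cases}4,&\nu\in\mathbb Z+\frac12,\\ 2,&\text{otherwise},\end{cases}\qquad
A_-=\begin{cases}2\beta,&\beta\nu/2\in\mathbb Z+\frac12,\\ \beta,&\text{otherwise},\end{cases}\qquad
A=\min(A_+,A_-).
$$

**Theorem 1.** *If $\beta=2$ and $\nu\in\mathbb Z+\frac12$, the series (3) terminates. For every other $\beta>0$ and $\nu\in\mathbb R$,*

$$
c_j=\Big[C_++(-1)^jC_-+O(1/j)\Big]\,\frac{\Gamma\big(j-\frac{A^2}{2\beta}\big)}{A^j}\qquad (j\to\infty), \tag{4}
$$

*where the real constant $C_\pm$ is nonzero exactly when $A_\pm=A$. In particular, the series diverges for every $x$.*

The first sentence is the case of [5]. For $\beta=1$, the theorem gives $A=1$ at even or half-integer $\nu$, and $A=2$ at odd $\nu$. For $\beta=4$, it gives $A=2$ at integer $\nu$ and $A=4$ at half-integer $\nu$.

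If $\gamma$ is an integer, the last product in (1) is a Laurent polynomial. For half-integer $\nu$, the expansion (2) is then a finite sum of products of terminating Bessel expansions. Thus for $\gamma=2,3,\dots$ it terminates at every positive integer $n$, although its replica limit diverges.

For $\nu>-1$ the series can be compared with an actual spectrum. The squared Dirac eigenvalues of the chiral $\beta$ ensemble have density proportional to

$$
\prod_{k<l}|\lambda_k-\lambda_l|^\beta\prod_{k=1}^N\lambda_k^{\beta(\nu+1)/2-1}e^{-\beta\lambda_k/2}.
$$

The smallest of the $N\lambda_k$ converge jointly in law to points $\Lambda_k$ [18]. In the normalization of [5], the quenched microscopic resolvent is

$$
\Sigma(x)=\frac\nu x+\mathbb E\sum_k\frac{2x}{x^2+4\Lambda_k}.
$$

**Theorem 2.** *Let $\beta>0$ and $\nu>-1$. Then (3) is the asymptotic expansion of $\Sigma(x)$ as $x\to+\infty$. Outside the terminating case there are $c,x_0>0$ such that, for all $x\ge x_0$ and all $J\ge0$,*

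$$
\max_{i=0,1,2}\Big|\Sigma(x)-\sum_{j<J+i}c_jx^{-j}\Big|\ \ge\ c\,x^{-\frac12-\frac{A^2}{2\beta}}\,e^{-Ax}. \tag{5}
$$

### 2.2 Duality

Define dual variables by

$$
(\tilde n,\tilde\gamma,\tilde\nu,\tilde x)=(-\gamma n,\ 1/\gamma,\ -\nu/\gamma,\ -x/\gamma). \tag{6}
$$

Both $nx$ and $\sigma$ are invariant. The next lemma is a form of the known duality of Gaussian $\beta$ ensembles [19].

**Lemma 1.** *The $f_j$ are polynomials in $n,\gamma,\nu$, and $\sum f_jx^{-j}$ is invariant under (6).*

*Proof.* Let $\omega_l=\sum_k\theta_k^l$, so that $\omega_0=n$. Near zero the integrand of (1) is $e^{nx+S}$ times the Gaussian weight $e^{-x\omega_2/2}\prod_{k<l}|\theta_k-\theta_l|^{2\gamma}$, where

$$
S=i\nu\omega_1+x\sum_{l\ge2}\frac{(-1)^l\omega_{2l}}{(2l)!}+\gamma\sum_{k,l}\log\frac{\sin\frac12(\theta_k-\theta_l)}{\frac12(\theta_k-\theta_l)}.
$$

The last sum is a series in products $\omega_a\omega_b$ with numerical coefficients. Each $f_j$ involves finitely many Gaussian averages of polynomials $P$ in the $\omega_l$. These are determined by

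$$
x\langle\omega_{k+1}P\rangle=\Big\langle\gamma\!\!\sum_{a+b=k-1}\!\!\omega_a\omega_bP+(1-\gamma)k\,\omega_{k-1}P+\sum_{l\ge1}l\,\omega_{k+l-1}\frac{\partial P}{\partial\omega_l}\Big\rangle .
$$

This proves polynomiality. Both the recursion and $S$ are invariant under (6) combined with $\tilde\omega_l=-\gamma\omega_l$. ∎

## 3. A Generating Function for the Resolvent

### 3.1 Arbitrary number of replicas

We give one replica a different mass $rx$. This suggests the following specialization of Kaneko's differential equations [20]:

$$
\mathcal Z_{rr}+\frac{2\nu+1}{r}\mathcal Z_r+\frac{2\gamma}{r^2-1}\big(nr\partial_r+n\nu-x\partial_x\big)\mathcal Z=x^2\mathcal Z. \tag{7}
$$

Its connection with (1) is proved directly below. Set $q=\nu^2-\frac14$, $b=\gamma(n-1)$ and $\Omega=\mathbb C\setminus(-\infty,0]$. The formal series

$$
\mathcal Z=r^{-\nu-1/2}e^{x(n+r-1)}x^{-\sigma}G,\qquad G=\sum_{j\ge0}g_j(r)x^{-j},\qquad g_0=\Big(\frac{1+r}2\Big)^{-b},
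$$

solves (7) when

$$
2g_0\Big(\frac{g_{j+1}}{g_0}\Big)'=-g_j''+\frac q{r^2}g_j-\frac{2\gamma}{r^2-1}\Big[nrg_j'+\big(\tfrac12nb+j\big)g_j\Big]. \tag{8}
$$

For $g_{j+1}$ to be holomorphic at $r=1$, the bracket must vanish there. This holds for $j=0$, and for $j\ge1$ it fixes the integration constant in $g_j$:

$$
j\,g_j(1)=-n\big[g_j'(1)+\tfrac12b\,g_j(1)\big]. \tag{9}
$$

Hence there is a unique solution with all $g_j$ holomorphic in $\Omega$. Each $g_j/g_0$ is a polynomial in $n$.

We also need the Taylor coefficients of $\mathcal Z$ in $v=x(r^2-1)/2$. They are

$$
\mathcal H_k=\partial_v^k\mathcal Z\big|_{v=0}=e^{nx}x^{-\sigma}H_k,\qquad
H_k=\mathcal T^k\big(r^{-\nu-1/2}G\big)\big|_{r=1},\qquad \mathcal T=\frac1r\Big(1+\frac1x\partial_r\Big).
$$

In terms of these coefficients, (7) reads

$$
\gamma x\partial_x\mathcal H_k=x(k+\gamma n)\mathcal H_{k+1}-xk\mathcal H_{k-1}+\big[2k^2+(2\nu+2\gamma n-\gamma)k+\gamma n\nu\big]\mathcal H_k. \tag{10}
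$$

**Lemma 2.** *For all $n$, $f_j=g_j(1)$.*

*Proof.* We use Aomoto's integration by parts [21]. Let $n$ be a positive integer and $u_k=e^{i\theta_k}$. Write $[P]$ for the expansion at $\theta=0$ of (1) with $P$ inserted, and put $E_k=[u_1\cdots u_k]$. Applied to the logarithm of the integrand, $u_k\partial/\partial u_k$ gives

$$
\nu+\frac x2(u_k-u_k^{-1})+\gamma\sum_{l\ne k}\frac{u_k+u_l}{u_k-u_l}.
$$

Integrating by parts in $\theta_1$ for $k\ge1$, or in $\theta_n$ for $k<n$, and symmetrizing, we find

$$
\begin{aligned}
\big(1+\nu+\gamma(n-k)\big)E_k+\tfrac x2\big([u_1^2u_2\cdots u_k]-E_{k-1}\big)&=0,\\
(\nu-\gamma k)E_k+\tfrac x2\big(E_{k+1}-[u_1\cdots u_k/u_n]\big)&=0.
\end{aligned}
$$

Since $\partial_x$ inserts $\frac12\sum_l(u_l+u_l^{-1})$, it follows that

$$
x\partial_xE_k=x\big[(n-k)E_{k+1}+kE_{k-1}\big]+\big[n\nu-(1+2\nu)k-2\gamma k(n-k)\big]E_k. \tag{11}
$$

This is exactly (10) written in the dual variables.

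For $0\le k\le n$ the system (11) is closed, and the matrix multiplying $x$ is $n$ times an irreducible stochastic matrix. Consider a formal solution $e^{nx}x^{-\rho}(e_0+e_1/x+\cdots)$ with $e_0\neq0$. The leading order forces $e_0\propto(1,\dots,1)$. The next order, paired with the stationary distribution, fixes $\rho$. Two such solutions with the same leading term therefore coincide.

Consequently $\sum f_jx^{-j}$ equals $G|_{r=1}$ evaluated in the dual variables. By Lemma 1, $f_j=g_j(1)$ at $(\tilde n,\tilde\gamma,\tilde\nu)$ for infinitely many $\tilde n$. Both sides are polynomials in $\tilde n$, and $\tilde\gamma,\tilde\nu$ are arbitrary. ∎

### 3.2 The replica limit

By (9) and Lemma 2, $f_j$ vanishes at $n=0$ for $j\ge1$, and

$$
c_{j+1}=-j\,\partial_nf_j\big|_{n=0}=g_j'(1)\big|_{n=0}.
$$

From now on $n=0$. Then $g_0=((1+r)/2)^\gamma$, and $g_j(1)=0$ for $j\ge1$. We introduce the Borel transforms, at first as formal series:

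$$
B(t)=\sum_{j\ge0}c_{j+1}\frac{t^j}{j!},\qquad \Phi(r,t)=\sum_{j\ge0}g_j(r)\frac{t^j}{j!}.
$$

The recursion (8) becomes

$$
L\Phi:=\Phi_{rr}+2\Phi_{rt}+2a\Phi_t-\frac q{r^2}\Phi=0,\qquad a=\frac{\gamma(t+1-r)}{r^2-1}, \tag{12}
$$

with

$$
\Phi(r,0)=g_0(r),\qquad \Phi(1,t)=1,\qquad \Phi_r(1,t)=B(t)+\tfrac12 .
$$

Lemma 1 gives $\Sigma_{\rm RS}(x)=\tilde\Sigma_{\rm RS}(\tilde x)$, or

$$
B(t)=-\gamma\tilde B(-\gamma t). \tag{13}
$$

In the time variable $t+1-r$, equation (12) is a damped radial wave equation in the unit ball of dimension $2\nu+2$. Half-integer $\nu$ thus corresponds to odd dimension.

**Lemma 3.** *The series $H_k$ extend to all $k\in\mathbb Z$, with coefficients of $x^{-j}$ that are polynomials in $k$ of degree at most $2j$. They form the only solution with polynomial coefficients of*

$$
\gamma x\partial_xH_k=xk(H_{k+1}-H_{k-1})+k(2k+2\nu-\gamma)H_k,\qquad H_0=1. \tag{14}
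$$

*Moreover, $H_1=\Sigma_{\rm RS}-\nu/x$, and $H_{-k}$ at charge $\nu$ equals $H_k$ at charge $\gamma-\nu$.*

*Proof.* Give $r-1$ weight one and $1/x$ weight two. Then $\mathcal T-1$ raises the weight, so $\mathcal T^k=\sum_i\binom ki(\mathcal T-1)^i$ for every integer $k$. This proves the first assertion. It also extends (10), which is (14) at $n=0$, to negative $k$.

If $P_j(k)$ is the coefficient of $x^{-j}$, then (14) determines $P_j(k+1)-P_j(k-1)$ from $P_{j-1}$. Together with $P_j(0)$, this determines the polynomial $P_j$. The formula for $H_1$ follows from its definition. Finally, (14) is invariant under $(k,\nu)\to(-k,\gamma-\nu)$. ∎

## 4. Divergence of the Large Mass Expansion

**Proposition 1.** *If $B$ is holomorphic near $[0,2]$, then $\nu\in\mathbb Z+\frac12$. If it is holomorphic near $[0,4]$, then $\gamma$ is also an integer.*

This already excludes convergence outside the case of [5]. If (3) converges for some $x$, then $B$ and $\tilde B$ are entire. Hence $\nu$ is a half-integer, and both $\gamma$ and $1/\gamma$ are integers.

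For the proof, let $T=2$ or $4$, and let $r_0=1-T/2$, which is $0$ or $-1$. Assume that $B$ is holomorphic near the closure of $\mathcal N$, the open $4\delta$-neighborhood of $[0,T]$.

### 4.1 A bound with exponent independent of the order

We first show that there is an $M$ such that, for every $j$,

$$
g_j(r_0+i\epsilon)=O(\epsilon^{-M})\qquad(\epsilon\downarrow0). \tag{15}
$$

Expand $\Phi=\sum_k\Phi_k(t)(r-1)^k$, with $\Phi_0=1$ and $\Phi_1=B+\frac12$. Equation (12) expresses $k(k-1)\Phi_k$ through earlier coefficients and their derivatives, multiplied by polynomials in $t$. Thus every $\Phi_k$ is holomorphic near $\overline{\mathcal N}$.

Let $\Phi^{[m]}$ be the sum of the terms with $k\le m+1$. Then $L\Phi^{[m]}$ is rational in $r$ and vanishes to order $m$ at $r=1$. Its finite poles are at $0$ and $-1$, of order at most two.

For $V=\Phi-\Phi^{[m]}$, the triple $(V_1,V_2,V_3)=(V/r,\ V_r,\ V_r+2V_t)$ formally satisfies

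$$
\partial_rV_1=\frac{V_2-V_1}{r},\qquad
(\partial_r+2\partial_t)V_2=\partial_rV_3=\frac qrV_1-a(V_3-V_2)-L\Phi^{[m]}. \tag{16}
$$

We construct a holomorphic solution of (16), vanishing at $r=1$, on the bounded domain

$$
\mathcal D=\{(r,t):\ r\in\Omega,\ t\in\mathcal N,\ t+2(1-r)\in\mathcal N\}.
$$

Let $r'$ run over the segment $[1,r]$. Integrate the equations for $V_1,V_3$ along $(r',t)$, and the equation for $V_2$ along $(r',t+2r'-2r)$. Both paths stay in $\mathcal D$, because $\mathcal N$ is convex and $\Omega$ is star-shaped about $1$.

On $\mathcal D$, the coefficient matrix of (16) has norm at most $C\chi(r)$, where $C$ is independent of $m$ and

$$
\chi(r)=\frac1{|r-1|}+\frac1{|r|}+\frac1{|r+1|}.
$$

The weight

$$
W(r)=|r-1|^m\exp\Big(m\int_1^r\Big(\frac1{|r'|}+\frac1{|r'+1|}\Big)|dr'|\Big)
$$

satisfies $\int_1^r\chi W\,|dr'|=W(r)/m$. For $m\ge2$ we also have $L\Phi^{[m]}=O(\chi W)$. Fix $m>\max(C,2)$. The integrated system is then a contraction on holomorphic triples with norm $\max_i\sup_{\mathcal D}|V_i|/W$, so it has a solution.

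The Taylor series of this solution at $(1,0)$ is the formal triple above. Indeed, let $(r-1)^k(d_1,d_2,d_3)$, with $k\ge1$, be the lowest term of their difference. Then (16) gives

$$
kd_1=0,\qquad kd_2=kd_3=-\tfrac12\gamma t\,(d_3-d_2),
$$

so all $d_i$ vanish. By analytic continuation,

$$
g_j(r)=\partial_t^j\big(rV_1+\Phi^{[m]}\big)(r,0)\qquad\text{whenever }(r,0)\in\mathcal D.
$$

For $r=r_0+i\epsilon$ with small $\epsilon$, the domain $\mathcal D$ contains all $(r,t)$ with $|t|\le\delta$. The segment $[1,r]$ stays at distance at least $\epsilon/3$ from $0$ and $-1$, so $W(r)=O(\epsilon^{-4m})$. Cauchy's estimate in $t$ now proves (15) with $M=4m$.

### 4.2 The actual singularities

Put $s=r-r_0$. Let $\rho=0$ if $r_0=0$, and $\rho=\gamma$ if $r_0=-1$. As $s\to0$ in closed subsectors of the upper half-plane,

$$
g_j(r)=s^{\rho-j}\big(\alpha_j+o(1)\big),\qquad \alpha_0\ne0.
$$

This follows by induction from (8). Cauchy's estimate allows the relation to be differentiated, and the integration constants are of lower order. Comparing the most singular terms gives

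$$
2(j+1)\alpha_{j+1}=
\begin{cases}
\big((j+\frac12)^2-\nu^2\big)\,\alpha_j,&r_0=0,\\[2pt]
(j-\gamma)(j+1-\gamma)\,\alpha_j,&r_0=-1.
\end{cases}
$$

By (15), $\alpha_j=0$ for $j>M+\rho$. For $r_0=0$ this forces $\nu$ to be a half-integer. For $r_0=-1$ it forces $\gamma$ to be an integer. Proposition 1 is proved. ∎

## 5. Large Order Behavior

We now show that there are no singularities closer to the origin than those just found. By (13) it is enough to work in the half-plane $\operatorname{Re}t\le0$. We use the notation

$$
\phi_\mu(z)=\begin{cases}z^\mu\log z,&\mu=0,1,2,\dots,\\ z^\mu,&\text{otherwise}.\end{cases}
$$

### 5.1 Evolution in the Borel variable

With $\kappa=t/\beta$ we have

$$
a=\frac{\kappa}{r-1}-\frac{\kappa+\gamma}{r+1}.
$$

For $\kappa\ne-1,-2,\dots$, the equation $(\partial_r+a)y=f$ has a unique holomorphic solution with $y(1)=0$, namely

$$
\mathcal If=(r-1)(r+1)^{\kappa+\gamma}\int_0^1s^\kappa\varphi\big(1+s(r-1)\big)\,ds,\qquad \varphi=(r+1)^{-\kappa-\gamma}f .
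$$

For $\operatorname{Re}\kappa\le-1$, the integral is continued by subtracting a Taylor polynomial of $\varphi$ and integrating that polynomial term by term. At $\kappa=-p$ there is a simple pole. Its residue is the coefficient of $(r-1)^{p-1}$ in $\varphi$, multiplied by

$$
\psi_p=(r-1)^p(r+1)^{\gamma-p}.
$$

Equation (12), with the condition $\Phi_t(1,t)=0$, is therefore equivalent to

$$
2\Phi_t=\mathcal I\big(qr^{-2}\Phi-\Phi_{rr}\big). \tag{17}
$$

To remove the second derivative, put $Q=\Phi-\Phi(1,t)-(r-1)\Phi_r(1,t)$. Since $\Phi_{rr}=(\partial_r+a)(Q_r-aQ)+(a_r+a^2)Q$, we obtain

$$
2\Phi_t+\Phi_r=\Phi_r(1,t)+aQ+\mathcal I\big(qr^{-2}\Phi-(a_r+a^2)Q\big). \tag{18}
$$

Let $\Pi=\{\operatorname{Re}r>\frac12\}$. Take a convex open set with compact closure in $\Pi$ that contains the disc $|r-1|<\frac13$. Let $X$ be the Banach space of bounded holomorphic functions on this set. For a given $t_0$ and $|z|<\frac12$, set $Y(z)=\Phi(\,\cdot+z/2,\ t_0+z)$. Then (18) becomes an ordinary differential equation in $X$:

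$$
Y'(z)=\mathcal K(z)Y(z). \tag{19}
$$

Here $\mathcal K$ is a meromorphic family of bounded operators. Indeed, $r=1$ stays well inside the shifted set, so $\Phi\mapsto\Phi_r(1)$ and $\Phi\mapsto Q/(r-1)^2$ are bounded by Cauchy's estimate and the maximum principle. The only poles are those of $\mathcal I$, at $t=-p\beta$.

Solve (19) at $t_0=0$ with initial value $g_0$. The Taylor coefficients in $t$ of the resulting function satisfy (8) and the conditions at $r=1$, so they are the $g_j$. In particular, $B$ converges near zero.

Now exhaust $\Pi$ by convex sets, and note that $\Pi+z/2\supset\Pi$ when $\operatorname{Re}z\le0$. Repeated use of (19) continues $\Phi$, holomorphically for $r\in\Pi$, along every ray from the origin in $\operatorname{Re}t\le0$ until a pole is met.

At $t_0=-p\beta$, the residue $R$ of $\mathcal K$ has range in $\mathbb C\psi_p$. The coefficient of $(r-1)^{p-1}$ in $(r+1)^{p-\gamma}\psi_p''$ is $p(\gamma-p)$. Hence (17) gives

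$$
R\psi_p=\mu\psi_p,\qquad \mu=\frac{p^2}\gamma-p .
$$

**Lemma 4.** *Let $p=1$ or $2$, and suppose that $\Phi$ continues along $(-p\beta,0]$. Then*

$$
B(-p\beta+z)=h_0(z)+S_p\,\phi_{p^2/\gamma-1}(z)\,h_1(z), \tag{20}
$$

*with a constant $S_p$ and holomorphic functions $h_0,h_1$, where $h_1(0)=1$. If $S_p=0$, then $\Phi$ itself is holomorphic at $t=-p\beta$.*

*Proof.* We have $\mu>-2$. Suppose first that $\mu\ne-1$. For $k\ge1$ the operator $k+\mu-R$ is invertible, with inverse of norm $O(1/k)$. The Frobenius series therefore converges and gives a solution $z^\mu\Psi(z)$ with $\Psi(0)=\psi_p$.

For small $z$ write $Y=y\Psi+Y_\perp$, with $Y_\perp$ in a fixed closed complement of $\mathbb C\psi_p$. Equation (19) becomes

$$
(y'-\mu y/z)\Psi+Y_\perp'=\mathcal KY_\perp .
$$

Modulo $\Psi(z)$ the operator on the right has no pole. Thus $Y_\perp$ is holomorphic, and then so is $zy'-\mu y$. It follows that, for some constant $S$,

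$$
Y=\text{holomorphic}+S\,\phi_\mu(z)\Psi(z). \tag{21}
$$

The case $\mu=-1$ occurs only for $p=2$ and $\gamma=4$. Write $Y=y\psi_2+Y_\perp$ and use the unknowns $(zy,Y_\perp)$. Their system has residue $(u,v)\mapsto(0,ud)$ for a fixed vector $d$. It is regular if $d=0$, and otherwise the preceding argument applies with exponent zero. With $S=\lim_{z\to0}zy$, the result is

$$
Y=\text{holomorphic}+S\big(\psi_2/z+\text{holomorphic}\cdot\log z\big).
$$

For $p=1$, formula (20) follows from $\psi_1'(1)\ne0$. For $p=2$, evaluate (12) at $r=1$:

$$
2(1+t/\beta)B'(t)=q-\Phi_{rr}(1,t).
$$

Since $\psi_2''(1)\ne0$, one integration gives (20). In all cases $S_p$ is a nonzero multiple of $S$. ∎

### 5.2 Cancellation of the first singularity

**Lemma 5.** *If $\beta\nu/2\in\mathbb Z+\frac12$, then $S_1=0$.*

*Proof.* Since $\mathcal T^{-1}=(1+x^{-1}\partial_r)^{-1}r$,

$$
H_{-1}=\sum_{i,j\ge0}(-1)^ix^{-i-j}\,\partial_r^i\big(r^{1/2-\nu}g_j\big)\big|_{r=1}.
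$$

By Lemma 3 this is $H_1$ at charge $\gamma-\nu$. Comparing Taylor coefficients, we obtain

$$
B_{\gamma-\nu}(t)-(\gamma-\nu)=-\partial_t^2\int_0^{-t}(1+u)^{1/2-\nu}\,\Phi_\nu(1+u,t+u)\,du, \tag{22}
$$

where the subscripts denote the charge. By analyticity, (22) holds for $-\beta<t\le0$.

Let $t=-\beta+z$ with $z\downarrow0$, and let $\mu=1/\gamma-1$. Only small $u$ contributes to the singularity of the integral. By (21) and $\Phi(1,t)=1$, the singular part of the integrand there is

$$
S_1(\nu)\,u\,\phi_\mu(z+u)\,h(u,z),
$$

with $h$ holomorphic and $h(0,0)=1$.

Differentiate (22) another $m$ times, with $m>\mu$, so that $\phi_\mu^{(m)}$ is a nonzero multiple of $z^{\mu-m}$. Up to terms $o(z^{\mu-m})$, the left side is $S_1(\gamma-\nu)\phi_\mu^{(m)}(z)$, and the right side is

$$
-S_1(\nu)\int_0^\infty u\,\phi_\mu^{(m+2)}(z+u)\,du=-S_1(\nu)\,\phi_\mu^{(m)}(z).
$$

Hence $S_1(\gamma-\nu)=-S_1(\nu)$, and in particular $S_1(\gamma/2)=0$. Since (12) contains only $\nu^2$, the function $S_1$ is even. Therefore $S_1(\nu+\gamma)=-S_1(\nu)$, and $S_1$ vanishes on $\gamma(\mathbb Z+\frac12)$. ∎

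### 5.3 Proof of Theorem 1

For $\gamma=1$ and $n=0$, Bessel's equation shows that (7) is solved by

$$
\mathcal Z=r^{-\nu}x\big[rK_\nu(x)I_\nu'(rx)-K_\nu'(x)I_\nu(rx)\big].
$$

Up to the factor $r^{-\nu}$, this is the supersymmetric generating function of [5]. It remains a solution when $K_\nu$ and $I_\nu$ are replaced by their decaying and growing formal expansions, and it equals $1$ at $r=1$ by the Wronskian identity. By uniqueness it is the series of section 3. For half-integer $\nu$ both Bessel expansions terminate, and so does (3).

Consider any other $(\beta,\nu)$. By sections 5.1 and 5.2, together with (13), $B$ is holomorphic in the plane cut along $(-\infty,-A_-]$ and $[A_+,\infty)$. At either endpoint $t_0$ it has the form (20), with exponent $\eta-1$, where $\eta=t_0^2/(2\beta)>0$.

By Darboux's method [22, Ch. VI], each such point on the circle $|t|=A$ contributes

$$
\big(C+O(1/j)\big)\,j^{-\eta}\,t_0^{-j}
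$$

to the coefficient of $t^j$, where $C=0$ only if the singular term in (20) is absent. Points outside the circle give exponentially smaller contributions. This proves (4), with $C_\pm=0$ when $A_\pm>A$.

It remains to show that $B$ is singular at $A_+$ when $A_+=A$; the statement for $A_-$ then follows by duality. If $A_+=2$, then $\nu$ is not a half-integer and Proposition 1 applies. If $A_+=4$, then $2\beta\ge A_-\ge4$, so $\gamma\le1$. The value $\gamma=1$ would be the terminating case. Thus $\gamma$ is not an integer, and Proposition 1 applies again. ∎

### 5.4 An example

The point $\beta=6$, $\nu=-\frac12$ is one at which both first singularities cancel, and it gives an independent check of (4).

At $n=0$ and $\nu=-\frac12$, the solution $E_k$ of (11) with polynomial coefficients is even in $k$. Let $N_m$ be obtained from $(\frac12(w+w^{-1})-1)^m$ by replacing each $w^k$ with $E_k$. By Lemma 3, $N_m=O(x^{-m})$, and (11) becomes

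$$
x\partial_xN_m=2\gamma m^2N_m+2\gamma m(2m-1)N_{m-1}-2xm(2N_m+N_{m+1}),\qquad N_0=1.
$$

These conditions determine $N_m$. For $\gamma=\frac13$, substitution verifies that

$$
N_m=\frac{\Gamma(m+\frac12)}{\Gamma(\frac12)(3x)^m}\Big(1+m\sum_{i\ge1}d_ix^{-i}\Big),\qquad d_1=\tfrac16,\qquad 4d_{i+1}=\big(i-\tfrac13\big)d_i .
$$

Since $N_1=\Sigma_{\rm RS}-1+1/(2x)$, we find

$$
c_j=\frac{4}{9\,\Gamma(\frac23)}\,\frac{\Gamma(j-\frac43)}{4^j}\qquad(j\ge2).
$$

This is (4) with the largest possible rate, $A=4$, and no error term.

## 6. Conclusions

Among the integrals (1), the finite replica calculation of [5] occurs only at $\beta=2$ and half-integer $\nu$. Termination for every positive integer number of replicas is not sufficient, as the case $\beta=1$ shows. Outside the terminating case $A\le4$, so no choice of $\beta$ and $\nu>-1$ gives a series whose consecutive truncations reach a better exponential accuracy than $e^{-4x}$.

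The values $A_+=2,4$ are the actions of the saddle points of (1) with one and two eigenvalues at $-1$. The singularity at $-A_-$ corresponds to their duals. It sets the rate of divergence whenever $\beta<2$ and $\beta\nu/2$ is not a half-integer.

We have determined when $C_\pm$ vanish, but have not evaluated them in general. Our results concern the series and its truncations. They do not restrict resummation, or exact replica methods based on integrability.

## Appendix: Proof of Theorem 2

We use Theorem 1 of Ramírez and Rider [18]. Let $\xi$ be a Brownian motion, and put

$$
s(u)=e^{\nu u+\sqrt{2\gamma}\,\xi(u)},\qquad \mathfrak m(u)=e^{-u}/s(u).
$$

For $\nu>-1$, the $1/\Lambda_k$ are the eigenvalues of the almost surely trace class operator on $L^2([0,\infty),\mathfrak m\,du)$ with kernel $\int_0^{\min(v,v')}s$.

**The resolvent as a first moment.** Let $\mathcal G_u$ be the same operator with the left endpoint $0$ replaced by $u$, and let $D(u;x)=\det(1+\frac14x^2\mathcal G_u)$. The Fredholm series gives

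$$
\partial_uD=-\tfrac14x^2s(u)\int_u^\infty \mathfrak m\,D\,dv .
$$

Put $y=xe^{-u/2}$ and $w=-(2/y)\,\partial_u\log D>0$. This variable depends only on $y$ and the increments of $\xi$ beyond $u$, so its law depends only on $y$. In the time $\tau=\log y$ it satisfies a Riccati equation of the type used in [18]:

$$
d\log w=2\sqrt\gamma\,d\hat\xi+\big[y(w^{-1}-w)-2\nu-1\big]d\tau ,
$$

where $\hat\xi$ is a Brownian motion.

By Itô's formula, the moments $\mathbb Ew^k$ satisfy (11) at $n=0$. They are all finite. To see this, condition on the value of $w$ one time unit earlier. The term $-ky\,\mathbb Ew^{k+1}$ and Jensen's inequality then bound the conditional moments uniformly in that value.

For $x'=xe^{-u/2}$ we have

$$
\log D(0;x)-\log D(u;x)=\int_{x'}^xw\,dy .
$$

The variables $D(u;x)$ and $D(0;x')$ have the same law, and both lie between $1$ and $D(0;x)$. Truncating the logarithms from above and using monotone convergence, we obtain

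$$
\int_{x'}^x\Big(\Sigma(y)-\frac\nu y\Big)dy=\mathbb E\log\frac{D(0;x)}{D(0;x')}=\int_{x'}^x\mathbb Ew\,dy .
$$

Thus $\Sigma$ is finite, hence continuous, and $\Sigma(y)-\nu/y=\mathbb Ew$.

**The asymptotic expansion.** The moments $M_m=\mathbb E(w-1)^m$ satisfy

$$
\frac{dM_m}{dy}=-m(2M_m+M_{m+1})+\frac{L_m}{y}, \tag{23}
$$

where $L_m$ is a linear combination of $M_m,M_{m-1},M_{m-2}$ with constant coefficients.

For even $m\ge2$, positivity of $w$ gives $2M_m+M_{m+1}\ge M_m$, and also $|M_{m-1}|\le M_m+M_{m-2}$. Hence $M_m'\le-M_m+CM_{m-2}/y$ for large $y$. By induction $M_m=O(y^{-m/2})$ for even $m$, and the Cauchy–Schwarz inequality extends this to odd $m$.

Every $M_m$ therefore has an expansion in powers of $1/y$ with error $O(y^{-J})$, for every $J$. We prove this by induction on $J$, and for fixed $J$ by downward induction on $m$, starting from the trivial range $m\ge2J$. At each step (23) gives such an expansion for $M_m'+2mM_m$, and integration gives one for $M_m$.

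The expansion of $\mathbb Ew^k=\sum_m\binom kmM_m$ has coefficients that are polynomials in $k$. It satisfies (11) at $n=0$, which is (14) in the dual variables. Lemma 3 and duality now give $\mathbb Ew\sim\Sigma_{\rm RS}(y)-\nu/y$. This is the first assertion of Theorem 2.

**The lower bound.** Let $\eta=A^2/(2\beta)$. By Theorem 1, for every sufficiently large $J$, at least one $j\in\{J,J+1\}$ satisfies

$$
|c_j|x^{-j}\ge c\,\Gamma(j-\eta)(Ax)^{-j}\ge c'\,x^{-\eta-1/2}e^{-Ax}\qquad(x\ge1).
$$

The second inequality follows from Stirling's formula, uniformly in $j$. The term $c_jx^{-j}$ is the difference of two of the three errors in (5), so one of them is at least half as large.

For each of the finitely many remaining $J$, the error is asymptotic to the first nonzero omitted term. That term is a power of $x$ and exceeds the bound for large $x$. ∎
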